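# Learning One Price Vector for Many Constraints from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples are needed to learn a Lagrange multiplier whose exact best response is nearly feasible and nearly optimal. For $m$ expectation constraints, the known distribution-free bounds grow at least linearly in $m$, whereas randomized decision rules need only order $\log m$ samples. We show that polynomial growth is unnecessary. With $K$ actions and accuracy $\epsilon$, a single nonnegative multiplier can be learned from $\mathrm{polylog}(m,K,1/\epsilon)/\epsilon^4$ samples, with no smoothness, margin, density or Slater condition. Consequently, points with a small population subgradient can be learned for piecewise linear convex losses with polylogarithmic dependence on the dimension. The proof rests on a geometric result: near every point of a convex subset of a uniformly convex ball, there is a point at which fixing a few linear measurements nearly determines all the others.

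## I. Introduction

Constrained decision problems are routinely solved by putting a price on each constraint. We observe a random context $z$, choose one of $K$ actions $a$, collect a reward $r(a,z)$, and incur a vector $c(a,z)$ of $m$ costs whose averages must be nonpositive. Given prices $\lambda\geq0$, the action is chosen to maximize $r(a,z)-\lambda^Tc(a,z)$. Under mild conditions, such rules lose nothing when the context is nonatomic [1], [2]. They are also the rules that can be implemented when self-interested agents respond to posted prices [3].

When the distribution is unknown, prices must be learned. The standard method solves the dual problem on a sample [4], [5], [6]. Its analyses control all decision rules that prices can induce, and their requirements grow at least linearly in $m$. Logarithmic dependence is attainable by randomized rounding of primal solutions [7], or by changing prices from one context to the next [8]. Randomized predictors can sometimes be derandomized by fixing their seeds [9], but the result is not a best response to a price vector. This leaves open whether committing to one price vector forces polynomial dependence on $m$.

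The question has a counterpart in statistical learning. The constraint values of a best response form a negative subgradient of the dual function, so learning prices amounts to learning a nearly stationary point of a nonsmooth convex risk. Dimension-free bounds are known for smooth risks [10]. Without smoothness, uniform convergence of subdifferentials gives bounds governed by a VC dimension, which is of order $m$ already for linear prediction [11]. Areces, Duchi and Sommers study the nonsmooth problem with quantile regression as a main motivation [12]. For general convex losses they obtain a Euclidean residual of order $\sqrt{m/n}$ from $n$ samples, and a lower bound of order $\sqrt{\log m/n}$ [13]. Our first contribution answers the question for prices:

**(C1)** One nonnegative price vector, with an exact best response that is $\epsilon$-feasible and $\epsilon$-optimal, can be learned from a number of samples polylogarithmic in $m$ and $K$ (Theorem 1).

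It is natural to look for sparse prices, since these generalize. Sampling arguments produce sparse approximate equilibria [14], [15], but in them the actions are only *approximate* best responses. The exact best response may violate a constraint by a constant. Our second contribution overcomes this obstacle:

**(C2)** After a small change of the target values, fixing $\mathrm{polylog}(m,K,1/\epsilon)/\epsilon^2$ constraints controls all $m$ of them to within $\epsilon$ (Theorem 2). The exponent of $\epsilon$ in the resulting sparsity is optimal (Remark 1).

Applying these results to equality constraints gives our third contribution:

**(C3)** For unconstrained minimization of losses with $K$ affine pieces, stationarity can be learned with polylogarithmic dependence on the dimension in the maximum norm (Corollary 1), and with no dependence on the dimension in the Euclidean norm (Theorem 3).

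These losses include quantile, absolute deviation, hinge and multiclass hinge losses. We make no claim about arbitrary convex losses.

## II. Prices in Constrained Decision Problems

Let $m,K\geq2$. A policy $p$ assigns to each context a probability vector $p(\cdot\mid z)$ on $\{1,\ldots,K\}$. Its average reward and costs are
$$R(p)=\mathbb E\sum_a p(a\mid z)r(a,z),\qquad g(p)=\mathbb E\sum_a p(a\mid z)c(a,z).$$
The problem of interest and its dual function are
$$P^*=\max\{R(p):g(p)\leq0\},\qquad D(\lambda)=\mathbb E\max_a\big[r(a,z)-\lambda^Tc(a,z)\big].\tag{1}$$
Let $A(\lambda,z)$ be the set of maximizing actions in (1). A policy is *$\lambda$-greedy* if it is almost surely supported on $A(\lambda,z)$. Interchanging subdifferentiation and expectation gives
$$\partial D(\lambda)=\{-g(p):p\text{ is }\lambda\text{-greedy}\}.\tag{2}$$
Two examples illustrate the formulation.

**Example 1 (Resource allocation).** A request can be rejected or served in one of $K-1$ ways. The cost $c_j(a,z)$ is its use of resource $j$ minus the average budget. With $K=2$ this is a stochastic packing program. If $z$ is a channel state and the actions are transmission modes, it is an ergodic scheduling problem [2].

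**Example 2 (Coverage on overlapping groups).** Let $z=(w,y)$, where $w\in\{0,1\}^m$ records group memberships and $y\in[0,1]$ is a score. Linear regression of the $\tau$-quantile uses the loss
$$\max\{\tau(y-w^Tx),\,(\tau-1)(y-w^Tx)\}.$$
After adding $(1-\tau)y$, its risk has the form of $D$ with $K=2$. If $y$ has a continuous conditional distribution, the $j$th partial derivative of the risk is $\mathbb E[w_j(\mathbb 1\{y\leq w^Tx\}-\tau)]$. This is the coverage error on group $j$, weighted by the mass of the group [16], [17].

### A. Learning formulation

The learner observes the rewards and costs of all actions for $n$ independent contexts. It faces two difficulties:

(i) A small value of $D(\lambda)-P^*$ does not imply that any greedy policy is nearly feasible.

(ii) Greedy policies can change substantially under arbitrarily small changes of price, so bounding the norm of $\lambda$ does not limit their complexity.

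We therefore define success directly in terms of the induced policy.

**Definition 1.** A vector $\lambda\geq0$ is *$\epsilon$-clearing* if some $\lambda$-greedy policy $p$ satisfies $g(p)\leq\epsilon\mathbf 1$ and $R(p)\geq P^*-\epsilon$.

If ties have probability zero at every price, there is only one greedy policy. The definition then concerns the deterministic rule $\arg\max_a[r(a,z)-\lambda^Tc(a,z)]$. If ties occur and $z$ is nonatomic, a deterministic tie-breaking rule with the same reward and costs exists by Lyapunov's convexity theorem [1].

## III. Sample Complexity of a Single Price Vector

We need two assumptions.

**Assumption 1.** For all $a$ and $z$, $r(a,z)\in[0,1]$ and $c(a,z)\in[-1,1]^m$.

**Assumption 2.** Some policy satisfies $g(p)\leq0$.

Assumption 1 fixes the scale. Assumption 2 does not ask for strict feasibility, so equalities can be written as pairs of inequalities. The set of attainable pairs $(R(p),g(p))$ is compact, and hence an optimal policy exists.

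Throughout, $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides fixed powers of $\log(2/\epsilon)$ and $\log\log(8mK)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\epsilon,\delta\in(0,1/2)$. There is a threshold*
$$n_0=\tilde O\!\left(\frac{\log^2K\,\log^3m\,\log(mK)}{\epsilon^4}\right)+\frac{C\log(1/\delta)}{\epsilon^2}\tag{3}$$
*such that, for $n\geq n_0$, the output $\hat\lambda$ of Algorithm 2 has the following properties with probability at least $1-\delta$.*

*(a) It is $\epsilon$-clearing.*

*(b) All but $s=\tilde O(\epsilon^{-2}\log^2K\log^3m)$ of its entries are equal to one another.*

*(c) If $\lambda^*\geq0$ is a fixed vector with $D(\lambda^*)=P^*$ and $B=1+\|\lambda^*\|_1$, then $\|\hat\lambda\|_1\leq CB$ and $D(\hat\lambda)\leq P^*+C\epsilon B$.*

**Proof.** See Appendix B. ∎

Uniform convergence over all price vectors gives a sample bound of order $m/\epsilon^2$, up to logarithms. Theorem 1 improves on it once $m$ exceeds $\epsilon^{-2}$ by a polylogarithmic factor. At fixed accuracy, the improvement in $m$ is exponential.

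The dependence on the number of actions is also polylogarithmic. For instance, the bound remains polylogarithmic in $m$ when an action is any bundle of a bounded number of the $m$ resources. Part (c) shows that feasibility is not obtained by inflating the prices, and the algorithm does not need to know $B$.

## IV. Controlling Many Constraints by Fixing a Few

Imposing constraints on a set $T$ of coordinates produces a multiplier supported on $T$. We would like the remaining constraints to hold automatically.

This cannot be arranged at a prescribed target. For any proper subset $T$, the section $\{u:\|u\|_2\leq1,\ u_T=0\}$ contains a vector with an entry equal to one. However, if $\epsilon^{-2}$ entries are fixed at $\epsilon$ rather than zero, all the other entries must vanish. We show that a suitable shift of the target exists in general.

**Definition 2.** A norm is *$\alpha$-convex*, for $\alpha\in(0,1]$, if for all $u,v$,
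$$\Big\|\frac{u+v}2\Big\|^2\leq\frac{\|u\|^2+\|v\|^2}2-\frac\alpha2\|u-v\|^2 .$$

**Theorem 2.** *Let $X$ be a finite-dimensional space with an $\alpha$-convex norm. Let $h:X\to\mathbb R^m$ be linear with $\|h(u)\|_\infty\leq\|u\|$. Let $S$ be a compact convex subset of the unit ball with $0\in S$. For every $\epsilon\in(0,1)$ there are $\bar u\in S$ and $T\subseteq\{1,\ldots,m\}$ with*
$$|T|\leq\frac{C\log^3(2m)}{\alpha^2\epsilon^2}\,\log^3\!\Big(\frac{2\log(4m)}{\alpha\epsilon}\Big)\tag{4}$$
*such that every $u\in S$ with $h_T(u)=h_T(\bar u)$ satisfies $\|h(u)\|_\infty\leq\epsilon$.*

**Proof.** See Appendix A. ∎

### A. The pinning walk

The construction moves away from the origin in short steps. Each step fixes, or *pins*, a coordinate that has moved. This raises the minimum norm of the section, so there can be only few steps. To keep the other coordinates from drifting, we double their weights as they move and pin them at random according to weight.

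The doubling is borrowed from Clarkson's algorithm [18], and the freezing of coordinates resembles partial coloring walks [19]. The parameters $\eta$ and $k$ are set in Appendix A. Ties are resolved by a fixed rule.

**Algorithm 1 (Pinning).**

1. Draw independent exponential clocks $\chi_1,\ldots,\chi_m$ of mean one. Set $u_0=0$, weights $\omega_j=1/m$ and anchors $y_j=0$. Clock $j$ has *rung* if $\chi_j\leq k\omega_j$. Let $T_0$ be the set of rung clocks. Repeat Steps 2–5 for $t=0,1,\ldots$
2. Let $Q_t=\{u\in S:h_{T_t}(u)=h_{T_t}(u_t)\}$. If $\|h(u-u_t)\|_\infty<\eta$ for all $u\in Q_t$, return $(u_t,T_t)$.
3. Let $u_{t+1}$ have least norm among the $u\in Q_t$ with $\|h(u-u_t)\|_\infty\geq\eta$. Let $j_t$ maximize $|h_j(u_{t+1}-u_t)|$.
4. For every $j$ with $|h_j(u_{t+1})-y_j|\geq\eta$, double $\omega_j$ and reset $y_j=h_j(u_{t+1})$.
5. Form $T_{t+1}$ by adding $j_t$ and all rung clocks to $T_t$. Abort if $\sum_j\omega_j>2$.

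A run succeeds, with a set satisfying (4), with probability at least $1/2$. Success can be checked, so we repeat until it occurs.

### B. The learning algorithm

Write $\hat R,\hat g,\hat D$ for the empirical versions of $R,g,D$. An empirical policy consists of one probability vector $p_i$ for each sample. Put $\phi=(r,c)$, with coordinates $0,\ldots,m$. Correspondingly, put $\Phi=(R,g)$ and $\hat\Phi=(\hat R,\hat g)$. Set
$$\xi=\epsilon/7,\qquad\gamma=\xi/m,\qquad F_b(\nu)=\hat D(\gamma\mathbf 1+\nu)+b^T\nu,\qquad F_b^*=\inf_{\nu\geq0}F_b(\nu).$$
The common price $\gamma$ leaves room for a final correction of either sign. Linear programming duality gives
$$F_b^*=\max\{\hat R(p)-\gamma\mathbf 1^T\hat g(p):\hat g(p)\leq b\}.\tag{5}$$

**Algorithm 2 (Price learning).** If no empirical policy has $\hat g(p)\leq\xi\mathbf 1$, return zero. Otherwise proceed as follows.

1. Use Lemma 2 to find $b\in[2\xi,4\xi]^m$ and a sparse $\nu\geq0$ with $F_b(\nu)-F_b^*\leq\gamma\xi$. Let $p^\circ$ solve (5), put $\lambda^\circ=\gamma\mathbf 1+\nu$, and define the nonnegative affine function
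$$\Delta(p)=\hat D(\lambda^\circ)-\hat R(p)+(\lambda^\circ)^T\hat g(p).$$
2. Apply Theorem 2, with accuracy $\xi/7$ and the norm (11), to
$$S=\{(p-p^\circ,\zeta):\Delta(p)+\gamma\|\zeta\|_2\leq\gamma\xi\},\qquad h(u,\zeta)=\frac{\hat\Phi(u)+\zeta}{7}.$$
Here $p$ ranges over empirical policies and $\zeta\in\mathbb R^{m+1}$. Obtain a set $T$ and a point $(\bar p-p^\circ,\bar\zeta)$. Put $\beta=(\hat\Phi(\bar p)+\bar\zeta)_T$.
3. Find a saddle point $(\hat p,d)$ of
$$\min_p\ \max_{d\in\mathbb R^T,\ \|d\|_2\leq\gamma}\ \Delta(p)+d^T(\hat\Phi_T(p)-\beta).\tag{6}$$
Extend $d$ by zeros and return $\hat\lambda=(\lambda^\circ+d_{1:m})/(1-d_0)$.

Step 3 of Algorithm 1 minimizes a norm over a union of $2m$ convex sets. The whole method therefore solves polynomially many convex programs in expectation. We assume that these are solved exactly.

## V. Stationary Points of Piecewise Linear Risks

Consider now the unconstrained risk
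$$F(x)=\mathbb E\max_{a\leq K}\big[r(a,z)-x^Tc(a,z)\big],\qquad x\in\mathbb R^m,$$
and suppose that it has a minimizer $x^*$.

**Corollary 1.** *Under Assumption 1, a sample of size (3) suffices to find, with probability at least $1-\delta$, a vector $\hat x$ with $\tilde O(\epsilon^{-2}\log^2K\log^3m)$ nonzero entries such that*
$$\operatorname{dist}_\infty(0,\partial F(\hat x))\leq\epsilon,\qquad F(\hat x)\leq F(x^*)+C\epsilon(1+\|x^*\|_1).$$

**Proof.** By (2), some $x^*$-greedy policy has $g(p)=0$. The problem with the $2m$ costs $(c,-c)$ is therefore feasible. It has value $F(x^*)$ and optimal multiplier $(x^*_+,x^*_-)$.

Apply Theorem 1 to this problem and let $\hat x$ be the difference of the two halves of $\hat\lambda$. The common entry in part (b) cancels, so $\hat x$ is sparse. Part (a) gives an $\hat x$-greedy policy with $\|g(p)\|_\infty\leq\epsilon$, and part (c) gives the bound on the risk. ∎

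In Example 2, a single sparse linear quantile model thus controls the weighted coverage errors of all $m$ groups from polylogarithmically many samples. No bound on the density of the score is needed.

**Remark 1.** The factor $\epsilon^{-2}$ in the sparsity cannot be improved. Let $F(x)=\mathbb E|w^T(x-x^*)|$, where $w$ is uniform on $\{\pm1\}^m$ and $x^*=\mathbf 1/(2m)$. After adding $1/2$ to the loss, Assumption 1 holds. For $x\neq x^*$ and $v\in\partial F(x)$, Khintchine's inequality gives
$$v^T(x-x^*)=F(x)\geq\frac{\|x-x^*\|_2}{\sqrt2}\geq\frac{\|x-x^*\|_1}{\sqrt{2m}}.$$
Hence $\|v\|_\infty\geq1/\sqrt{2m}$. When $m<1/(2\epsilon^2)$, the only $\epsilon$-stationary point is $x^*$, which has $m$ nonzero entries.

In the Euclidean norm the target need not be shifted, because random sections through a prescribed point are already small. This gives a simpler method with a dimension-free bound.

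**Theorem 3.** *Let Assumption 1 hold and suppose that $\|c(a,z)\|_2\leq1$. There is an estimator $\hat x$ based on $n$ samples such that, in every dimension,*
$$\mathbb E\operatorname{dist}_2(0,\partial F(\hat x))\leq C\left(\frac{\log K\,\log(nK)}{n}\right)^{1/4}.$$

**Proof.** See Appendix C. ∎

## VI. Conclusion

We have shown that requiring decisions to be exact best responses to one price vector does not force polynomial dependence on the number of constraints. A small shift of the targets lets a few constraints control all the others, and the resulting prices are simple enough to generalize. The same argument yields stationary points of piecewise linear risks in high dimension.

We have not determined the optimal dependence of the sample size on accuracy. Our bounds scale as $\epsilon^{-4}$, whereas estimating a single quantile requires order $\epsilon^{-2}$ samples. By Remark 1, closing this gap will take more than a better sparsity bound.

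## Appendix A: Proof of Theorem 2

Suppose that $u$ has least norm in a convex set containing $v$. Then $\|u\|\leq\|(u+v)/2\|$, and Definition 2 gives
$$\|v\|^2\geq\|u\|^2+\alpha\|v-u\|^2.\tag{7}$$
We first record a covering bound. Deriving such bounds from mistake bounds is a known technique [20].

**Lemma 1.** *For $\tau\in(0,1]$, the image under $h$ of the unit ball has a $\tau$-cover $\mathcal N_\tau$ in the maximum norm with $|\mathcal N_\tau|\leq(2m+1)^{1/(\alpha\tau^2)}$.*

**Proof.** Fix $u$ in the unit ball. Start with $V_0=X$, and let $v_i$ be the unique point of least norm in $V_i$. If $\sigma h_j(u-v_i)>\tau$ for some coordinate $j$ and sign $\sigma$, set
$$V_{i+1}=V_i\cap\{v:\sigma h_j(v-v_i)\geq\tau\}.$$
All these sets contain $u$, so $\|v_i\|\leq1$. By (7), each step increases $\|v_i\|^2$ by at least $\alpha\tau^2$. The process therefore stops within $1/(\alpha\tau^2)$ steps, at a point with $\|h(u-v_i)\|_\infty\leq\tau$. This point is determined by the sequence of pairs $(j,\sigma)$. Counting the sequences proves the claim. ∎

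Define
$$\eta=\frac{\epsilon}{2\log_2(4m)},\qquad H=1+\frac{\ln(2m+1)}\alpha,\qquad\ell=1+\Big\lfloor\log_2\frac1{\alpha\eta^2}\Big\rfloor .$$
Let $k\geq4$ be the least integer satisfying
$$\frac{k}{\lceil\log_2k\rceil}\geq\frac{32H\ell^2}{\alpha\eta^2}.\tag{8}$$
Write $\omega^t$ for the weights at the start of round $t$, and $L$ for the number of moves made by Algorithm 1.

**Number and size of the moves.** We claim that $u_t$ has least norm in $Q_t$. This holds for $t=0$. Since coordinate $j_t$ is pinned, $Q_{t+1}$ is contained in the set over which Step 3 minimizes. It also contains $u_{t+1}$, which proves the claim.

The sections are nested. Hence, for $t<t'\leq L$,
$$h_{T_t}(u_{t'}-u_t)=0,\qquad\alpha\|u_{t'}-u_t\|^2\leq\|u_{t'}\|^2-\|u_t\|^2.\tag{9}$$
Each move increases the squared norm by at least $\alpha\eta^2$, so $L\leq1/(\alpha\eta^2)$.

Moreover, $\|h(u_{t+1}-u_t)\|_\infty=\eta$. If it were larger, moving $u_{t+1}$ slightly toward $u_t$ would preserve the constraint in Step 3 and strictly decrease the norm.

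**Number of rung clocks.** The final total weight is at most $4$, even if the run aborts. Let $W_j$ be the final weight of $j$ in the modified run with $\chi_j=\infty$. It is independent of $\chi_j$.

The actual and modified runs agree until clock $j$ rings, so this clock rings exactly when $\chi_j\leq kW_j$. Whether or not it rings, $k\omega_j^L\geq\min\{\chi_j,kW_j\}$. Therefore
$$\Pr(j\text{ rings})=\mathbb E[1-e^{-kW_j}]=\mathbb E\min\{\chi_j,kW_j\}\leq k\,\mathbb E\,\omega_j^L .$$
The expected number of rung clocks is at most $4k$. With probability at least $3/4$, it follows that $|T_L|\leq16k+L$.

**The pins meet all relevant heavy sets.** Fix a set $U$ of coordinates and a number $x>0$. We claim that
$$\Pr\big(\exists t:\ U\cap T_t=\emptyset\text{ and }k\omega^t(U)>x\big)\leq e^{-x}.$$
Condition on the clocks outside $U$, and consider the run in which all clocks in $U$ are infinite. On the event in question, it agrees with the actual run through time $t$. Let $\omega'$ be its weights at the first time that $k\omega'(U)>x$. These weights are fixed by the conditioning. The event requires $\chi_j>k\omega'_j$ for every $j\in U$, which has probability at most $e^{-x}$.

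Apply the claim to $U=\{j:|y_j|>\tau\}$ with $x=H/\tau^2$, for every $\tau=2^{-i}$ with $i\geq2$ and every $y\in\mathcal N_\tau$. By Lemma 1, the total failure probability is at most $\sum_{i\geq2}e^{-4^i}<1/4$. Assume from now on that none of these failures occurs.

Fix $t<L$, so that the total weight is at most $2$. Take $u$ in the unit ball with $h_{T_t}(u)=0$, and let $y\in\mathcal N_\tau$ approximate $h(u)$. The set $\{j:|y_j|>\tau\}$ misses $T_t$ and contains $\{j:|h_j(u)|>2\tau\}$. Thus
$$\omega^t\{j:|h_j(u)|>2\tau\}\leq\frac H{k\tau^2}.$$
Put $I=\lceil\log_2k\rceil$. Group the coordinates according to whether $2\tau<|h_j(u)|\leq4\tau$, for $\tau=2^{-2},\ldots,2^{-I}$. The remaining coordinates have magnitude at most $2/k$. This gives
$$\sum_j\omega^t_jh_j(u)^2\leq\frac{16H(I-1)}k+\frac8{k^2}\leq\kappa:=\frac{16HI}k .$$
By homogeneity and (9), for all $t<t'\leq L$,
$$\sum_j\omega_j^t\,h_j(u_{t'}-u_t)^2\leq\frac\kappa\alpha\big(\|u_{t'}\|^2-\|u_t\|^2\big).\tag{10}$$

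**The total weight stays bounded.** We use the dyadic decomposition behind the Rademacher–Menshov inequality. Consider all intervals $[i2^a,(i+1)2^a]\subseteq[0,L]$ with integers $i,a\geq0$. They have at most $\ell$ different lengths. For each length, the right side of (10) telescopes, so
$$\sum_{[t,t']\text{ dyadic}}\ \sum_j\omega_j^t\,h_j(u_{t'}-u_t)^2\leq\frac{\ell\kappa}\alpha .$$

Suppose that the anchor of $j$ is set at time $t$ and its weight next doubles at time $t'$. The added weight is $\omega_j^t$, and $|h_j(u_{t'}-u_t)|\geq\eta$. The interval $[t,t']$ splits into at most $2\ell$ dyadic intervals. At the left endpoint of each, the weight of $j$ equals $\omega_j^t$. By Cauchy–Schwarz, their terms in the preceding sum total at least $\omega_j^t\eta^2/(2\ell)$.

Different doublings use different terms. The total added weight is therefore at most
$$\frac{2\ell^2\kappa}{\alpha\eta^2}\leq1,$$
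by (8). In particular, the run does not abort.

**The final section is small.** Each weight starts at $1/m$ and never exceeds $2$, so it doubles at most $\log_2(2m)$ times. Before each move a coordinate is within $\eta$ of its anchor, and the move changes it by at most $\eta$. Each reset thus moves the anchor by at most $2\eta$, and
$$\|h(u_L)\|_\infty\leq2\eta\log_2(2m)+\eta .$$
By the stopping rule, every $u\in Q_L$ satisfies $\|h(u)\|_\infty\leq2\eta\log_2(4m)=\epsilon$.

With probability at least $1/2$, this holds together with $|T_L|\leq16k+1/(\alpha\eta^2)$. The choice (8) then gives (4). ∎

## Appendix B: Proof of Theorem 1

We use Maurey's sampling argument [14] twice. Let $\|v\|_1\leq M$. Write $v$ as the mean of a random vector taking values in zero and the signed coordinate vectors scaled by $M$. Let $\bar v$ be the average of $N$ independent copies. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, for any $c_1,\ldots,c_K$ with entries in $[-1,1]$,
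$$\mathbb E\max_a|(\bar v-v)^Tc_a|\leq M\sqrt{2\ln(2K)/N}.\tag{M}$$
If $v\geq0$, we can take $\bar v\geq0$.

The first lemma alternates (M) with the perturbation step of Brøndsted and Rockafellar [21]. The geometric reduction of the error is in the spirit of recursive regularization [22].

**Lemma 2.** *Suppose that some empirical policy has $\hat g(p)\leq\xi\mathbf 1$. There are $b\in[2\xi,4\xi]^m$ and $\nu\geq0$, with $O(\xi^{-2}\log K\log^3(m/\xi))$ nonzero entries, such that $F_b(\nu)-F_b^*\leq\gamma\xi$.*

**Proof.** Put
$$J=\Big\lceil\log_2\frac2{\gamma\xi}\Big\rceil,\qquad\theta=\frac\xi J,\qquad N=\Big\lceil\frac{32\ln(2K)}{\theta^2}\Big\rceil,\qquad\rho_i=2^{1-i}.$$
Start with $b_0=3\xi\mathbf 1$ and $\nu_0=0$. We maintain $\|b_i-b_0\|_\infty\leq i\theta$ and $F_{b_i}(\nu_i)-F_{b_i}^*\leq\rho_i$. The first condition keeps (5) feasible for $i\leq J$. The second holds initially because $F_{b_0}(0)\leq1+\xi$ and $F_{b_0}^*\geq-\xi$.

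Let $\nu'$ minimize $F_{b_i}(\mu)+\theta\|\mu-\nu_i\|_1$ over $\mu\geq0$. Comparison with $\nu_i$ gives $\|\nu'-\nu_i\|_1\leq\rho_i/\theta$. By the optimality conditions, there is $\sigma\in[-1,1]^m$ such that $\nu'$ exactly minimizes $F_{b_{i+1}}$ over the orthant, where $b_{i+1}=b_i+\theta\sigma$.

Let $v\geq0$ be the part of $\nu'$ outside the support of $\nu_i$. Then $\|v\|_1\leq\rho_i/\theta$. Set $\nu_{i+1}=\nu'-v+\bar v$, which is nonnegative. The linear term of $F_{b_{i+1}}$ is unchanged in expectation, so (M) gives
$$\mathbb E F_{b_{i+1}}(\nu_{i+1})-F^*_{b_{i+1}}\leq\rho_i/4 .$$
With probability at least $1/2$, the gap is at most $\rho_{i+1}$. Redraw $\bar v$ until this happens. After $J$ rounds, the gap is at most $\gamma\xi$ and the support has size at most $JN$. ∎

The second lemma is a uniform convergence statement that allows for ties. See [11] for related results. Let $\Lambda_s$ be the set of vectors in $\mathbb R^m$ in which all but at most $s$ entries are equal.

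**Lemma 3.** *Suppose that*
$$n\geq C\xi^{-2}\big[(s+1)\log(nmK)+\xi^{-2}\log K\log m+\log(2/\delta)\big].$$
*With probability at least $1-\delta/2$, the following holds. For every $\lambda\in\Lambda_s$ and every empirical $\lambda$-greedy policy $\hat p$, there is a $\lambda$-greedy policy $p$ with $\|\Phi(p)-\hat\Phi(\hat p)\|_\infty\leq\xi$.*

**Proof.** Define $\psi_{\lambda,v}(z)=\max_{a\in A(\lambda,z)}v^T\phi(a,z)$. The set $Z_\lambda=\{\Phi(p):p\text{ is }\lambda\text{-greedy}\}$ is compact and convex, with support function $v\mapsto\mathbb E\psi_{\lambda,v}$. Writing $\hat{\mathbb E}$ for the sample mean, norm duality gives
$$\operatorname{dist}_\infty(\hat\Phi(\hat p),Z_\lambda)\leq\sup_{\|v\|_1\leq1}(\hat{\mathbb E}-\mathbb E)\psi_{\lambda,v}.$$

Take $N=\lceil32\ln(2K)/\xi^2\rceil$. By (M), each $v$ has an approximant $\bar v$ with
$$(\hat{\mathbb E}+\mathbb E)\max_a|(v-\bar v)^T\phi(a,z)|\leq\xi/2 .$$
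These approximants belong to a fixed set of at most $(2m+3)^N$ vectors. It suffices to bound the deviations on this set by $\xi/2$.

The set $\Lambda_s$ is a union of at most $m^s$ subspaces of dimension at most $s+1$. On each, the sets $A(\lambda,z_1),\ldots,A(\lambda,z_n)$ are determined by the signs of at most $nK^2/2$ affine functions. These have at most $(nK^2+1)^{s+1}$ sign patterns, counting zeros. The functions $\psi_{\lambda,\bar v}$ therefore produce at most
$$\Pi=(2m+3)^N\,m^s\,(nK^2+1)^{s+1}$$
vectors of values on a sample, and their values lie in $[-1,1]$.

Symmetrization, the finite-class Rademacher bound and McDiarmid's inequality bound their uniform deviation by
$$2\sqrt{2\ln\Pi/n}+\sqrt{2\ln(2/\delta)/n}$$
with probability at least $1-\delta/2$. This is at most $\xi/2$. ∎

We now analyze Algorithm 2. Let $p^*$ be optimal in (1). By Hoeffding's inequality, with probability at least $1-\delta/2$,
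$$\hat g(p^*)\leq\xi\mathbf 1,\qquad\hat R(p^*)\geq P^*-\xi,\qquad\hat D(\lambda^*)\leq P^*+\xi B .$$
The last inequality is needed only in part (c). Assume that these bounds hold.

**Step 1.** The policy $p^*$ is feasible in (5), and $|\gamma\mathbf 1^T\hat g(p)|\leq\xi$ for every $p$. Hence
$$\hat R(p^\circ)\geq P^*-3\xi,\qquad\hat g(p^\circ)\leq4\xi\mathbf 1 .$$
Since $\nu\geq0$ and $\hat g(p^\circ)\leq b$, we also have $\Delta(p^\circ)\leq F_b(\nu)-F_b^*\leq\gamma\xi$. Thus $0\in S$.

**Step 2.** Let $q=1+1/\ln(3K)$, and equip $\mathbb R^{nK}\times\mathbb R^{m+1}$ with the norm
$$\|(u,\zeta)\|^2=\frac15\Big(\frac1n\sum_{i=1}^n\|u_i\|_q^2+\|\zeta\|_2^2\Big).\tag{11}$$
The inequality of Ball, Carlen and Lieb [23] states that, for $1<q\leq2$,
$$\Big\|\frac{u+v}2\Big\|_q^2+(q-1)\Big\|\frac{u-v}2\Big\|_q^2\leq\frac{\|u\|_q^2+\|v\|_q^2}2 .$$
Summing over the blocks shows that (11) is $\alpha$-convex with $\alpha=1/(2\ln(3K))$.

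The set $S$ is compact and convex. It lies in the unit ball because $\|p_i-p_i^\circ\|_q\leq2$ and $\|\zeta\|_2\leq\xi$. Also, $\|u_i\|_1\leq e\|u_i\|_q$ and $\sqrt{5(e^2+1)}<7$, so $\|h(u,\zeta)\|_\infty\leq\|(u,\zeta)\|$. Theorem 2 therefore applies and gives $|T|=\tilde O(\epsilon^{-2}\log^2K\log^3m)$.

**Step 3.** The objective in (6) is affine in each variable, and both domains are compact and convex. A saddle point thus exists. Its first component minimizes $\Delta(p)+\gamma\|\hat\Phi_T(p)-\beta\|_2$. Comparison with $\bar p$ shows that this minimum is at most $\gamma\xi$.

Let $\hat\zeta=\beta-\hat\Phi_T(\hat p)$, extended by zeros. Then $(\hat p-p^\circ,\hat\zeta)$ belongs to $S$ and has the pinned values on $T$. Theorem 2 and $\|\hat\zeta\|_\infty\leq\xi$ yield
$$\|\hat\Phi(\hat p)-\hat\Phi(p^\circ)\|_\infty\leq2\xi .$$

By the saddle property, $\hat p$ also maximizes
$$(1-d_0)\hat R(p)-(\lambda^\circ+d_{1:m})^T\hat g(p)$$
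over all empirical policies. Since $|d_j|\leq\gamma<1$ and $\lambda^\circ\geq\gamma\mathbf 1$, we conclude that $\hat\lambda\geq0$ and that $\hat p$ is exactly $\hat\lambda$-greedy.

Outside $T\cup\operatorname{supp}\nu$, every entry of $\hat\lambda$ equals $\gamma/(1-d_0)$. Together with Lemma 2, this proves (b).

With this value of $s$, the sample size (3) meets the requirement of Lemma 3. On the event of that lemma, there is a $\hat\lambda$-greedy policy $p$ with $\|\Phi(p)-\hat\Phi(\hat p)\|_\infty\leq\xi$. It satisfies $R(p)\geq P^*-6\xi$ and $g(p)\leq7\xi\mathbf 1$, which proves (a).

**Norm and dual value.** The function $\hat D$ is $1$-Lipschitz for the $\ell_1$ norm. Using the policy $p^*$ for the lower bound and the point $\lambda^*$ for the upper bound gives
$$P^*-2\xi+\xi\|\nu\|_1\leq F_b(\nu)\leq F_b(\lambda^*)+\gamma\xi\leq P^*+\xi(3+5\|\lambda^*\|_1).$$
Hence $\|\nu\|_1\leq5B$ and $\hat D(\lambda^\circ)\leq P^*+5\xi B$. Moreover,
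$$\|\hat\lambda-\lambda^\circ\|_1\leq\frac{m\gamma+\gamma\|\lambda^\circ\|_1}{1-\gamma}\leq C\xi B,$$
so $\|\hat\lambda\|_1\leq CB$. Finally, since both $p$ and $\hat p$ are greedy,
$$D(\hat\lambda)=R(p)-\hat\lambda^Tg(p)\leq\hat D(\hat\lambda)+\xi(1+\|\hat\lambda\|_1)\leq P^*+C\xi B .$$
This proves (c). ∎

## Appendix C: Proof of Theorem 3

We use the $M^*$ bound [24, Thm. 9.4.2]. If $Z\subset\mathbb R^m$ is bounded, $\Gamma$ is a $k\times m$ standard Gaussian matrix and $G$ is a standard Gaussian vector, then
$$\mathbb E\operatorname{diam}_2(Z\cap\ker\Gamma)\leq\frac C{\sqrt k}\,\mathbb E\sup_{v\in Z}G^Tv .$$

Let $p^\circ$ minimize $\|\hat g(p)\|_2$. Some population policy has $g(p)=0$, so $\mathbb E\|\hat g(p^\circ)\|_2\leq n^{-1/2}$. Draw $\Gamma$ independently of the sample and solve
$$\max\{\hat R(p):\Gamma\hat g(p)=\Gamma\hat g(p^\circ)\}.$$
This linear program is feasible and bounded. It has a solution $\hat p$ and a multiplier $d$ such that $\hat p$ is greedy for $\hat x=\Gamma^Td$.

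Apply the $M^*$ bound, conditionally on the sample, to $Z=\{\hat g(p)-\hat g(p^\circ)\}$. This set contains zero, and
$$\mathbb E\sup_{v\in Z}G^Tv=\frac1n\sum_i\mathbb E\max_aG^Tc(a,z_i)\leq\sqrt{2\ln K}.$$
Consequently,
$$\mathbb E\|\hat g(\hat p)\|_2\leq n^{-1/2}+C\sqrt{\ln K/k}.$$

As in Lemma 3, the distance from $-\hat g(\hat p)$ to $\partial F(\hat x)$ is at most
$$\sup_{x\in\operatorname{range}(\Gamma^T)}\ \sup_{\|v\|_2\leq1}\ (\hat{\mathbb E}-\mathbb E)\max_{a\in A(x,z)}v^Tc(a,z).$$
Condition on $\Gamma$ and symmetrize. On a fixed sample, the sets $A(x,z_i)$ have at most $(nK^2+1)^k$ patterns. Apply Lemma 1 with $\tau=k^{-1/2}$ to the Euclidean norm, for which $\alpha=1/2$, and to the $nK$ functionals $v\mapsto v^Tc(a,z_i)$. It gives a cover of their values of size at most $(2nK+1)^{2k}$.

The finite-class Rademacher bound now shows that the expected supremum is at most $2k^{-1/2}+C\sqrt{k\ln(nK)/n}$. Choosing $k=\lceil\sqrt{n\ln K/\ln(nK)}\rceil$ completes the proof. ∎
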